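# Tight Approximation Thresholds for Constrained Coarse Correlated Equilibria in Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the strategies of some players in a polymatrix game and ask for a coarse correlated equilibrium that respects them. For nonnegative payoff matrices and bonuses and $m$ strategies, we give a polynomial-time algorithm that either proves that no such equilibrium exists or returns one that is approximate within a multiplicative factor $m$. For every $m\ge2$, any smaller constant factor is NP-hard, even on DAGs with one fixed player. For coordination games on directed graphs with nonnegative bonuses and an unbounded number of colours the threshold is exactly $2$, whereas for Nash equilibria every constant factor is NP-hard. We also classify the exact problem for every finite set of pairwise interactions, allowing arbitrary weights, strategy sets and bonuses. It is in P if the set is supermodular or zero-sum, and NP-complete otherwise.

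## 1 Introduction

In a polymatrix game the players are the nodes of a graph, and each collects the payoffs of the two-player games on its edges. Such a game may have many equilibria, so one often wants an equilibrium in which certain players behave in a prescribed way. A firm may ask, for instance, whether there is a stable market in which given customers use its product.

Simon and Wojtczak (2017) studied this question for pure Nash equilibria of coordination games on directed graphs. Their aim was to find where tractability ends, and they showed that it ends early: the problem is NP-complete on unweighted DAGs with two strategies. Their algorithms for it need a special graph, such as a cycle, or two strategies and a prescription that uses only one of them.

We keep their constraints, allow every graph, and let the players share randomness. This leads to correlated equilibria (CE) and coarse correlated equilibria (CCE), the long-run outcomes of no-regret learning. An unconstrained CE can be computed efficiently, but the constrained problems remain hard. We therefore ask how far the incentives must be relaxed if the constraints are to hold exactly. For CCE we obtain exact answers.

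1. For games with nonnegative matrices and bonuses and $m\ge2$ strategies, the best factor achievable in polynomial time is $m$, unless P = NP (Theorems 1 and 2).
2. For coordination games with nonnegative bonuses and an unbounded number of strategies, it is $2$, unless P = NP (Theorems 3 and 4). The lower bound holds on unweighted cliques, where no constant factor is achievable for Nash equilibria.
3. For a fixed finite set of two-player games, with arbitrary weights, strategy sets and bonuses, the exact problem is in P if the set is supermodular or zero-sum. Otherwise it is NP-complete (Theorem 5).

For CE the same algorithms achieve factors $2m-1$ and $3$, which we do not show to be optimal.

The algorithms rest on the fact that the payoff of a fixed deviation depends only on the players' marginal distributions. We round a linear programme while preserving every marginal. The lower bound $m$ has to overcome the slack that an approximate equilibrium leaves to every player, including those meant to enforce constraints. We chain instances at rapidly decreasing probability scales, so that beating $m$ would require exponentially growing slack.

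**Related work.** The complexity of constrained equilibria goes back to Gilboa and Zemel (1989). Deligkas, Fearnley and Savani (2017) proved hardness for constrained approximate Nash equilibria of polymatrix games and gave algorithms for bounded treewidth. Papadimitriou and Roughgarden (2008) showed that finding a CE of a polymatrix game is easy and finding an optimal one is NP-hard. Barman and Ligett (2015) showed that even improving on the welfare of the worst CCE is NP-hard. Optimal CE are tractable on trees (Jiang and Leyton-Brown 2011; Kamisetty, Xing and Langmead 2011), and the latter paper uses relaxations of the kind we round. We know of no earlier tight threshold for constrained CCE on arbitrary graphs.

Algorithm 2 is the rounding of Kleinberg and Tardos (2002); our contribution there is the equilibrium analysis. The factor $m$ also appears in the rounding of Serna, Trevisan and Xhafa (1998) for binary constraints, which does not preserve marginals. Lemma 3 is due to Feige (1998), in the form used by Feige, Lovász and Tetali (2004).

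The easy cases of Theorem 5 use known ideas: the quantile coupling (Hoffman 1963) and the collapse of CCE in zero-sum polymatrix games (Cai et al. 2016). The graph of pairs in its hardness proof is modelled on Kolmogorov and Živný (2013). Deligkas et al. (2023) classified welfare maximisation, without equilibrium constraints, for two strategies.

## 2 Background

Let $M=\{1,\dots,m\}$ be a set of **colours**. In a **polymatrix game** each player $i$ has a nonempty strategy set $C(i)\subseteq M$ and rational **bonuses** $\beta(i,c)$. The players are the nodes of a loopless multigraph. An edge $e=ij$ has a rational weight $w_e\ge0$ and rational $M\times M$ matrices $A^i_e,A^j_e$. The payoff of $i$ in a joint strategy $s$ is
$$p_i(s)=\beta(i,s_i)+\sum_{e=ij}w_eA^i_e(s_i,s_j).$$
The game is **nonnegative** if all matrix entries and bonuses are. If $A^j_e=0$, we regard $e$ as an arc $j\to i$. A **coordination game** is a nonnegative game in which every edge is an arc $j\to i$ with $A^i_e$ the identity matrix.

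For a distribution $\mu$ on joint strategies, write
$$P_i=\mathbb E\,p_i(s),\qquad U_i(c)=\mathbb E\,p_i(c,s_{-i}).$$
Note that $U_i(c)$ depends only on the marginals of $\mu$. For $\alpha\ge1$ we call $\mu$

- an **$\alpha$-CCE** if $U_i(c)\le\alpha P_i$ for all $i$ and $c\in C(i)$;
- an **$\alpha$-CE** if $\mathbb E\,p_i(\varphi(s_i),s_{-i})\le\alpha P_i$ for all $i$ and $\varphi:C(i)\to C(i)$;
- an **$\alpha$-Nash equilibrium** if it is an $\alpha$-CCE and a product distribution.

For $\alpha=1$ these are the usual notions, and we use $\alpha>1$ only in nonnegative games. Every $\alpha$-CE is an $\alpha$-CCE.

Following Simon and Wojtczak, a **query** $q$ assigns a colour $q(i)\in C(i)$ to each player in some set $Q$. It is a **singleton** query if $|Q|=1$. A distribution is **consistent** with $q$ if each $i\in Q$ plays $q(i)$ with probability one. Their problems ∃NE and ∀NE ask whether some, or every, pure Nash equilibrium is consistent with $q$. Ours are as follows.

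*(∃CCE problem) Is some CCE consistent with $q$?*

*(∃CE problem) Is some CE consistent with $q$?*

An **$\alpha$-approximation algorithm** for ∃CCE either correctly answers no or returns an $\alpha$-CCE consistent with $q$. The distribution is given as a sampler running in expected polynomial time. The definition for ∃CE is analogous.

**Example 1.** Take five players with colours $\{a,b\}$, unit arcs $1\to3$, $2\to3$, $1\to4$, $2\to4$, $3\to5$, and the single bonus $\beta(3,b)=1$. Let $q(4)=b$ and $q(5)=a$. Player 4 is content only if, in expectation, at most one of players 1 and 2 picks $a$. Under independent play, player 3 then picks $b$ and player 5 deviates. So no Nash equilibrium, pure or mixed, is consistent with $q$. Colouring players 1, 2 and 3 by one fair coin gives a consistent CE. □

| Class of games | ∃CCE | ∃CE |
|---|---|---|
| nonnegative, $m\ge2$ colours | $m$ | between $m$ and $2m-1$ |
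| coordination, unboundedly many colours | $2$ | between $2$ and $3$ |
| coordination, two colours | $1$ | $1$ |

*Table 1: The best factors achievable in polynomial time, assuming P ≠ NP.*

All our algorithms first solve the **pairwise programme**. Its variables are a distribution $x_i$ on $C(i)$ for each player and a distribution $y_e$ with marginals $x_i,x_j$ for each edge $e=ij$. Put
$$L_i=\sum_c\beta(i,c)x_i(c)+\sum_{e=ij}w_e\sum_{a,b}A^i_e(a,b)\,y_e(a,b).$$
The constraints are $x_i(q(i))=1$ for $i\in Q$, and $L_i\ge U_i(c)$ for all $i$ and $c\in C(i)$, where $U_i(c)$ is computed from $x$. A consistent CCE yields a solution with $L_i=P_i$, so we answer no if the programme is infeasible.

**Lemma 1.** *Let $(x,y)$ be a solution for a nonnegative game. Suppose that $\mu$ has marginals $x$ and that*
$$\Pr(s_i=a,\ s_j=b)\ge\min\{x_i(a),x_j(b)\}/\alpha$$
*whenever $e=ij$ and $A_e^i(a,b)>0$. Then $P_i\ge L_i/\alpha$ for all $i$, and $\mu$ is an $\alpha$-CCE consistent with $q$.*

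*Proof.* The first claim follows from $y_e(a,b)\le\min\{x_i(a),x_j(b)\}$. Since the marginals are $x$, the query is respected and $U_i(c)\le L_i\le\alpha P_i$. □

Further linear constraints on the marginals can be added to the programme and are then met exactly. Lower bounds on payoffs or on welfare are met within the factor $\alpha$.

Our approximation lower bounds use two known results. First, for some $\delta>0$ it is NP-hard to distinguish 5-regular graphs that are 3-colourable (**yes-graphs**) from those in which every 3-colouring leaves at least a $\delta$ fraction of the edges monochromatic (**no-graphs**) (Feige et al. 2002).

Given such a graph and an integer $r$, a **left vertex** $u$ is an $r$-tuple of edges and a **right vertex** $v$ is an $r$-tuple of vertices. Write $u\sim v$ if each $v_k$ is an end of $u_k$. Left vertices have degree $2^r$ and right vertices have degree $D=5^r$.

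A label of $u$ properly 3-colours each of its $r$ edges separately, so $u$ has $6^r$ labels. A label of $v$ is an element of $\Sigma=\{1,2,3\}^r$. For $u\sim v$, let $\pi_{uv}$ restrict labels of $u$ to $v$. A labelling **satisfies** $u\sim v$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

- **(L1)** For a yes-graph there is a random labelling that satisfies all pairs and gives each right vertex a uniform label. To obtain it, permute the colours of a proper colouring independently in each coordinate.
- **(L2)** For a no-graph every labelling satisfies at most a fraction $\gamma=2^{-\kappa r}$ of the pairs, where $\kappa>0$ is an absolute constant.

Property (L2) is the second result, the parallel repetition theorem (Raz 1998). It applies because for $r=1$ the fraction is at most $1-\delta/2$ and the label sets have constant size.

## 3 Games with $m$ Colours

We begin with arbitrary nonnegative matrices. The following rounding makes the rare colours of all players occur at the same time.

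> **Algorithm 1: Rounding for nonnegative games.**
> **Input:** a solution $(x,y)$. **Output:** a random joint strategy $s$.
> 1. Draw one $\theta\in(0,1]$ uniformly.
> 2. Each player $i$ independently draws $a\in M$ uniformly. If $\theta\le m\,x_i(a)$, set $s_i=a$.
> 3. Otherwise draw $s_i$ independently from the distribution $\rho_i$ proportional to $\max\{x_i(\cdot)-1/m,0\}$.

If $x_i$ is uniform on $M$, line 3 is never reached and we take $\rho_i=x_i$.

**Theorem 1.** *For nonnegative games with $m$ colours, Algorithm 1 gives a polynomial-time $m$-approximation for ∃CCE and $(2m-1)$-approximation for ∃CE.*

*Proof.* Line 2 assigns $a$ with probability $\min\{x_i(a),1/m\}$ and line 3 supplies the remainder, so the marginals are $x$.

Suppose $x_i(a)\le x_j(b)$. If $s_i=a$ then $\theta\le m\,x_i(a)$, since line 3 only assigns colours with $m\,x_i(a)>1$. Hence $\theta\le m\,x_j(b)$. Independently of $\theta$ and $s_i$, player $j$ draws $b$ in line 2 with probability $1/m$, and then keeps it. So Lemma 1 applies with $\alpha=m$.

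Given $\theta$, the players are independent. Player $i$ reaches line 3 with probability at most $1-1/m$, because some colour has $x_i(c)\ge1/m$. Thus
$$\Pr(s_i=a\mid s_{-i})\le 1/m+(1-1/m)\rho_i(a).$$
These bounds sum to $2-1/m$, and payoffs are nonnegative. So every deviation $\varphi$ earns at most $(2-1/m)\max_cU_i(c)\le(2m-1)P_i$. □

For the lower bound we need a guessing task. Choose a set $S_u$ of labels for each left vertex $u$, and let $\bar n$ be their average size. Let $N_v(b)$ count the pairs $(u,a)$ with $u\sim v$, $a\in S_u$ and $\pi_{uv}(a)=b$. For $g:\Sigma\to M$, the **score** of a guess $c\in M$ is
$$G_{v,g}(c)=\frac1D\sum_{b:\,g(b)=c}N_v(b).$$
Over uniform $v$ and $g$, a fixed guess has average score $\bar n/m$. If the sets are the singletons of a labelling that satisfies all pairs, then one guess scores $1$ and the others score $0$. For a no-graph, no way of guessing does much better than a fixed guess.

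**Lemma 2.** *For every $\eta>0$ there is an $r$ such that, for every no-graph and all sets $S_u$,*
$$\mathbb E_{v,g}\max_cG_{v,g}(c)\le(1/m+\eta)\,\bar n+\eta .$$

The proof is in the appendix.

**Theorem 2.** *Fix $m\ge2$ and $1\le\alpha<m$. Given a nonnegative game with $m$ colours on a DAG and a singleton query $q$, it is NP-hard to distinguish the case that some CE is consistent with $q$ from the case that no $\alpha$-CCE is.*

*Proof.* Choose $\eta>0$ so small that
$$\lambda:=\frac{m-1-2\alpha m\eta}{\alpha-1+\alpha m\eta}>1,$$
and choose $K$ with $\lambda^K>\alpha(K+1)$. Set $R_0=1$. For $k=1,\dots,K$ in turn:

- choose a rational $\tau_k\in(0,1)$ with $\alpha(K+1)\tau_kR_{k-1}\le\eta$;
- let $r_k$ be given by Lemma 2 for the error $\eta\tau_k$;
- set $R_k=6^{r_k}/\tau_k$.

These constants depend only on $m$ and $\alpha$.

The game has $K$ levels. Level $k$ is built from the input graph with $r=r_k$ and has two kinds of players.

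A **signal** $(u,a)$, one for each left vertex and each of its labels, has colours $\{1,2\}$ and payoff $0$. It is *on* if it plays $1$. The signals that are on define the sets $S_u$ and the scores of the level. Put $\sigma_k=\bar n/\tau_k$, so that $0\le\sigma_k\le R_k$, and put $\sigma_0=1$.

A **guesser** $(v,g)$, one for each right vertex and each $g:\Sigma\to M$, has all $m$ colours. Writing $\rho_g(c)=|g^{-1}(c)|/|\Sigma|$, its payoff for colour $c$ is
$$G_{v,g}(c)/\tau_k+\mathbf 1[c=1]\,(1-\rho_g(1))\,\sigma_{k-1}.\tag{1}$$

Let $f_k$ be the fraction of guessers of level $k$ that play $1$. A last player $z$ earns $K+1$ for colour $1$ and $\sigma_K+\sum_kf_k/\tau_k$ for colour $2$. The query is $q(z)=1$.

Each payoff for a given colour is a nonnegative constant plus a nonnegative combination of indicators of other players' colours. Arcs lead only from signals to guessers and from both to $z$. So this is a nonnegative polymatrix game on a DAG, and it has polynomial size.

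*Yes-graphs.* Make the levels independent, and let level $k$ be *active* with probability $\tau_k$. In an active level, draw a labelling by (L1), switch on exactly its signals, and let $(v,g)$ play $g$ of the label of $v$. In an inactive level all signals are off, and $(v,g)$ plays $c\ne1$ with probability $\rho_g(c)/(1-\rho_g(1))$. If $\rho_g(1)=1$, it plays $2$ instead.

Then $\mathbb E\sigma_k=1$ and $\mathbb Ef_k\le\tau_k$, so $z$ is content with colour $1$. The signals are indifferent.

Consider a guesser and the event that it is told $c$. On this event every other colour has score $0$, so the only deviation that can earn anything is from $c\ne1$ to $1$. Obeying contributes $\tau_k\rho_g(c)/\tau_k=\rho_g(c)$ to its expected payoff. By independence of the levels, deviating contributes
$$(1-\rho_g(1))\Pr(\text{told }c)\le\rho_g(c).$$
Hence we have a CE consistent with $q$.

*No-graphs.* Suppose an $\alpha$-CCE is consistent with $q$, and let $X_k=\mathbb E\sigma_k$. The condition for $z$ gives
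$$X_K\le\alpha(K+1),\qquad \mathbb Ef_k\le\alpha(K+1)\tau_k.\tag{2}$$

Average (1) over the guessers of level $k$. By Lemma 2 the first term has expectation at most $(1/m+\eta)X_k+\eta$. The second has expectation at most $R_{k-1}\mathbb Ef_k\le\eta$. The fixed deviation to colour $1$ earns $X_k/m+(1-1/m)X_{k-1}$ on average. Therefore
$$X_k/m+(1-1/m)X_{k-1}\le\alpha\big((1/m+\eta)X_k+2\eta\big),$$
which rearranges to
$$(m-1)X_{k-1}-2\alpha m\eta\le(\alpha-1+\alpha m\eta)X_k.$$
If $X_{k-1}\ge1$, this gives $X_k\ge\lambda X_{k-1}$. As $X_0=1$, we get $X_K\ge\lambda^K$, contradicting (2). □

## 4 Coordination Games

In a coordination game only agreement is rewarded, and the dependence on $m$ disappears.

> **Algorithm 2: Rounding for coordination games (Kleinberg and Tardos 2002).**
> **Input:** a solution $(x,y)$. **Output:** a random joint strategy $s$.
> 1. Draw $c\in M$ and $\theta\in(0,1]$ uniformly.
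> 2. Give colour $c$ to every uncoloured player $i$ with $x_i(c)\ge\theta$.
> 3. Repeat until all players are coloured.

**Theorem 3.** *For coordination games with any number of colours, Algorithm 2 gives a polynomial-time $2$-approximation for ∃CCE and $3$-approximation for ∃CE.*

*Proof.* A round gives an uncoloured player $i$ the colour $c$ with probability $x_i(c)/m$. So the marginals are $x$ and the expected number of rounds is polynomial.

Fix players $i,j$. Let $\nu_j$ be their joint distribution and let $\omega=\sum_c\min\{x_i(c),x_j(c)\}$. Consider the first round that colours at least one of them. It gives both the colour $c$ with probability $\min\{x_i(c),x_j(c)\}/(2-\omega)$. So Lemma 1 applies with $\alpha=2$.

That round gives $c$ to $i$ alone with probability at most $x_i(c)/(2-\omega)$, after which the colour of $j$ has distribution $x_j$. The same holds with the roles exchanged. So for $c\ne c'$,
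$$\nu_j(c,c')\le x_i(c)x_j(c')\Big(1+\frac{\omega}{2-\omega}\Big)\le x_i(c)x_j(c')\Big(1+\sum_a\nu_j(a,a)\Big).\tag{3}$$

For the analysis, treat each bonus as an arc from a player with a single colour. Let $w_j$ be the total weight of the arcs $j\to i$. Fix a deviation $\varphi$ of $i$, let $F$ be its set of fixed points, and put $f=x_i(F)$. Define
$$t_j=\sum_{c\notin F}x_i(c)x_j(\varphi(c))\le1.$$
Then $\sum_jw_jt_j=\sum_{c\notin F}x_i(c)U_i(\varphi(c))\le(1-f)L_i$. Since $\sum_{a\in F}\nu_j(a,a)\le f$, inequality (3) gives
$$\sum_{c\notin F}\nu_j(c,\varphi(c))\le(1+f)t_j+\sum_{a\notin F}\nu_j(a,a).$$
Add $\sum_{a\in F}\nu_j(a,a)$ to both sides and sum with the weights $w_j$. This shows that $\varphi$ earns at most $(1-f^2)L_i+P_i\le3P_i$. □

The matching lower bound uses Feige's set system, which we derive in the appendix.

**Lemma 3.** *For every $\eta>0$, the input graph can be mapped in polynomial time to a family of $d$-element subsets, $d\ge2$, of a set of size $td$, with these properties. For a yes-graph, $t$ of the subsets partition the ground set. For a no-graph and every $k$, any $k$ subsets cover at most a fraction $1-e^{-k/t}+\eta$ of it.*

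**Theorem 4.** *Consider coordination games on unweighted complete graphs, with an unbounded number of colours and a singleton query $q$. It is NP-hard to distinguish the case that some pure Nash equilibrium is consistent with $q$ from*

*(a) the case that no $\alpha$-CCE is, for any fixed $\alpha<2$;*

*(b) the case that no $\alpha$-Nash equilibrium is, for any fixed $\alpha$.*

*Proof.* Take the family of Lemma 3 and let $N=td$. Each element is a player. Its colours are the subsets containing it and a colour $o$ with bonus $d-1$. One more player $z$ has colours $\{o,o'\}$ and no bonus. The query is $q(z)=o'$.

For a yes-graph, let each element play its part of the partition. It earns $d-1$ and cannot improve, while $z$ earns $0$ with either colour. This is a pure Nash equilibrium.

For a no-graph, take an $\alpha$-CCE consistent with $q$. Player $z$ earns $0$, so no element ever plays $o$. Each element can deviate to $o$, so its expected payoff is at least $(d-1)/\alpha$.

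(a) Fix a joint strategy in the support. Let $d\ge n_1\ge n_2\ge\cdots$ be the numbers of elements that choose the various subsets. Put $b_k=d\int_{k-1}^ke^{-y/t}\,dy$. Lemma 3 gives
$$n_1+\dots+n_k\le b_1+\dots+b_k+\eta N,$$
and Cauchy–Schwarz gives $\sum b_k^2\le d^2\int_0^\infty e^{-2y/t}dy=Nd/2$. Summing by parts,
$$\sum n_k^2=\sum(n_k-n_{k+1})(n_1+\dots+n_k)\le\sum n_kb_k+\eta Nd.$$
Using $n_kb_k\le(n_k^2+b_k^2)/2$, we obtain $\sum n_k^2\le(\frac12+2\eta)Nd$.

For $\eta\le1/4$, the total payoff $\sum n_k(n_k-1)$ is therefore at most $(\frac12+2\eta)N(d-1)$. Hence $1/\alpha\le\frac12+2\eta$, which fails for small $\eta$.

(b) Call the expected number of players choosing a subset its *load*. Under a product distribution, an element earns at most the largest load of a subset containing it. So the subsets of load at least $d/(2\alpha)$ cover all elements. There are at most $2\alpha t$ of them, which contradicts Lemma 3 if $\eta<e^{-2\alpha}$. □

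The same game settles the case of a conjecture of Simon and Wojtczak in which the set of colours is not fixed.

**Corollary 1.** *With an unbounded number of colours, ∃NE is NP-complete and ∀NE is coNP-complete on unweighted complete graphs without bonuses.*

*Proof.* Take $\eta<1/e$. Remove the bonuses, and add $d-1$ players with the single colour $o$ and $d-1$ with the single colour $o'$. A joint strategy with $z$ at $o'$ is a Nash equilibrium exactly when no element plays $o$ and each earns $d-1$. This means that the chosen subsets form a partition. Use the query $z\mapsto o'$ for ∃NE and $z\mapsto o$ for ∀NE. □

## 5 Supermodular and Zero-Sum Games

We now determine when no relaxation is needed. Fix $M$ and a finite set $\Gamma$ of pairs $(A,B)$ of rational matrices, closed under exchanging $A$ and $B$. A **$\Gamma$-game** has $(A_e^i,A_e^j)\in\Gamma$ on every edge. Its graph, weights, strategy sets and bonuses are arbitrary.

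Let $H\subseteq\mathbb R^M$ consist of the vectors with sum zero, and write $A(u,v)=u^{\mathsf T}Av$. A **pair** $(a,b)$ of distinct colours is identified with the vector $\mathbf e_a-\mathbf e_b\in H$. We call $\Gamma$

- **supermodular** if, for some total order on $M$, all its matrices satisfy $A((a,b),(a',b'))\ge0$ whenever $a>b$ and $a'>b'$;
- **zero-sum** if $A(u,v)+B(v,u)=0$ for all $(A,B)\in\Gamma$ and $u,v\in H$.

The second condition says that each game is zero-sum up to terms that depend on one player's colour only.

The **gain** of $i$ from an edge $e=ij$ under $\mu$ is
$$w_e\sum_{a,b}A^i_e(a,b)\big(\mu_{ij}(a,b)-\mu_i(a)\mu_j(b)\big).$$
The gain of $i$ is the sum over its edges. It equals $P_i-\sum_c\mu_i(c)U_i(c)$, so the CCE condition reads
$$\text{gain of }i\ \ge\ \max_cU_i(c)-\sum_c\mu_i(c)U_i(c).\tag{4}$$

**Theorem 5.** *The ∃CCE problem for $\Gamma$-games is in P if $\Gamma$ is supermodular or zero-sum, and is NP-complete otherwise.*

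*Proof.* In the two easy cases we turn any solution $(x,y)$ of the pairwise programme into a CCE with marginals $x$.

If $\Gamma$ is supermodular, draw one uniform $\theta$ and let each $s_i$ be the $\theta$-quantile of $x_i$. Up to one-player terms, each matrix is a nonnegative combination of the functions $\mathbf 1[s_i\ge a]\mathbf 1[s_j\ge b]$. Given the marginals, this coupling maximises all their expectations. So $P_i\ge L_i$.

If $\Gamma$ is zero-sum, compute the gains from $y$, so that (4) holds. The two gains on each edge cancel, and the right side of (4) is nonnegative. Hence it is zero for every player, and $x$ is a mixed Nash equilibrium.

The problem is in NP because a basic solution of the linear system defining consistent CCE has polynomial support and size. The hardness proof is in the appendix. □

**Corollary 2.** *For coordination games with two colours and arbitrary queries, ∃CCE and ∃CE are in P. With three colours, ∃CCE is NP-complete.*

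*Proof.* The identity matrix is supermodular for $m=2$, and with two strategies CE and CCE coincide. For $a>b>c$ it takes the value $-1$ on $((a,b),(b,c))$, and the arcs of a coordination game are not zero-sum. Bonuses can be made nonnegative by adding a constant. □

## 6 Conclusions

Shared randomness makes constrained equilibria approximable on every graph. For CCE the optimal factor is $m$ in nonnegative polymatrix games and $2$ in coordination games with unboundedly many colours. Among fixed sets of interactions with arbitrary weights, strategy sets and bonuses, only the supermodular and zero-sum ones admit an exact polynomial-time algorithm. These optimality statements assume P ≠ NP.

Our bounds for CE leave the gaps shown in Table 1. We also do not know the threshold for coordination games with a fixed number $m\ge3$ of colours. Finally, the hardness in Theorem 5 uses bonuses, and further tractable cases may appear without them.

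## Appendix: Full proofs of lemmas and theorems

### Proof of Lemma 2

Fix $v$. Over a random $g$, the $m$ sums $\sum_{g(b)=c}N_v(b)$ each have mean $\|N_v\|_1/m$, and their variances add up to at most $\|N_v\|_2^2$. So their expected maximum is at most $\|N_v\|_1/m+\|N_v\|_2$. Since $\mathbb E_v\|N_v\|_1=D\bar n$, it suffices to show that
$$\mathbb E_v\|N_v\|_2\le D(\eta\bar n+\eta).$$

Let $h=\lceil\sqrt r\rceil$ and $\ell=(12r)^h$. Call $u$ *large* if $|S_u|>\ell$, and *small* otherwise. Let $N_{uv}$ be the contribution of $u$ to the vector $N_v$.

Two labels of $u$ that differ in at least $h$ coordinates have the same image under $\pi_{uv}$ for at most a fraction $2^{-h}$ of the neighbours $v$. Each label is within Hamming distance $h$ of at most $(6r)^h$ labels. So for large $u$,
$$\mathbb E_{v\sim u}\|N_{uv}\|_2^2\le(6r)^h|S_u|+2^{-h}|S_u|^2\le2^{1-h}|S_u|^2.$$
By the triangle inequality and Jensen's inequality, the large vertices contribute at most $2^{(1-h)/2}D\bar n$ to $\mathbb E_v\|N_v\|_2$.

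Let $N'_v$ be the total contribution of the small vertices. Label $v$ by a largest coordinate of $N'_v$, and label $u$ by a random element of $S_u$, or arbitrarily if $S_u$ is empty. In expectation this satisfies at least a fraction $\mathbb E_v\|N'_v\|_\infty/(D\ell)$ of the pairs. So $\mathbb E_v\|N'_v\|_\infty\le D\ell\gamma$ by (L2). As $\|N'_v\|_2^2\le D\ell\|N'_v\|_\infty$, we get $\mathbb E_v\|N'_v\|_2\le D\ell\sqrt\gamma$.

Both $2^{(1-h)/2}$ and $\ell\sqrt\gamma$ tend to $0$ as $r$ grows. □

### Proof of Lemma 3

The elements are the pairs $(v,\psi)$, where $\psi$ maps $\Sigma$ to the neighbours of $v$. For each left vertex $u$ and label $a$, take the subset
$$\{(v,\psi):v\sim u,\ \psi(\pi_{uv}(a))=u\}.$$
It has size $d=2^rD^{|\Sigma|-1}$. There are $td$ elements, where $t$ is the number of left vertices. A labelling that satisfies all pairs selects a partition: if $v$ has label $b$, then $(v,\psi)$ lies only in the subset selected at $\psi(b)$.

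For a no-graph, $k$ subsets correspond to sets $S_u$ with $\bar n=k/t$. Fix $v$, let $h_b$ be the fraction of its neighbours $u$ with $b\in\pi_{uv}(S_u)$, and let $T=\sum_bh_b$. The uncovered fraction of the elements $(v,\psi)$ is $\prod_b(1-h_b)$. Replacing one factor at a time gives
$$e^{-T}-\prod_b(1-h_b)\le\sum_b\tfrac12h_b^2\,e^{1-T}\le\max_bh_b.$$

At most a fraction $\bar n\sqrt\gamma$ of the left vertices have $|S_u|>1/\sqrt\gamma$. Label $v$ by a maximiser of $h_b$, and $u$ by a random element of $S_u$. Then (L2) gives
$$\sqrt\gamma\,\big(\mathbb E_v\max_bh_b-\bar n\sqrt\gamma\big)\le\gamma.$$
Also $\mathbb E_vT\le\bar n$. By convexity, the overall uncovered fraction is at least $e^{-\bar n}-(1+\bar n)\sqrt\gamma$. For large $r$ this proves the claim whenever $\bar n\le\ln(1/\eta)$, and for larger $\bar n$ the claim is trivial. □

### Proof of hardness in Theorem 5

**Fixing marginals.** Every player $j$ constructed below has a *target* distribution $x_j$. For each $(A,B)\in\Gamma$ and each pair $p=(a,b)$, join to $j$ an *observer* with matrix $A$ and colours $\{a,b\}$. The query fixes it at $a$, and its bonuses make it indifferent when $j$ has marginal $x_j$.

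Since both $p$ and $-p$ occur, the observers are content exactly when $A(p,\mu_j-x_j)=0$ for all $A$ and $p$. We then say that $\mu_j$ *matches* its target. If all marginals match, every difference $U_i(a)-U_i(b)$ is a known constant, which we can set freely through the bonuses of $i$. Edges to observers give no gain.

A pair $p$ is *visible* if $A(u,p)\ne0$ for some matrix $A$ of $\Gamma$ and some $u\in H$. Otherwise it is *hidden*. A game $(A,B)$ forms a *link* between pairs $p$ and $p'$ if its *coefficients* $A(p,p')$ at $p$ and $B(p',p)$ at $p'$ are not both zero. The link is *opposed* if their product is negative. Otherwise it has a well-defined sign, which flips when either pair is reversed. No link joins two hidden pairs.

We use three kinds of players.

- A **bit** of visible type $p=(a,b)$ has colours $\{a,b\}$ and target $(1/3,2/3)$, which its marginal must then equal. We identify it with the indicator $X$ of $a$. By (4), suitable bonuses turn its condition into "gain at least $t$" for any chosen rational *quota* $t\ge0$.
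- A **hub** has all colours, a uniform target and equal values $U(c)$. Its condition is that its gain is nonnegative.
- A **monitor** of hidden type $(a,b)$ is joined by links to two bits $X,X'$, the first link being positive. It has a third colour $c$ with $(a,c)$ visible, and its target is concentrated on $a$. Matching means that it never plays $c$.

For a monitor, choose weights and bonuses so that its payoff difference between $a$ and $b$ is $\Delta=X+X'-1$ or $\Delta=X-X'$, according to the sign of the second link. Set $U(c)-U(b)=1/3$. Its condition becomes $\mathbb E[\mathbf 1[\text{it plays }a]\,\Delta]\ge1/3$. This can be met exactly when $X=X'$ in the first case and $XX'=0$ in the second. The bits gain nothing from these edges.

A link between two bits gives each the gain $w\cdot\text{coefficient}\cdot\operatorname{Cov}(X,X')$. The covariance is at most $2/9$, with equality exactly when $X=X'$. It is at least $-1/9$, with equality exactly when $XX'=0$.

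A *gadget* is a network of such players in which some bits are *terminals*. A distribution on it is *feasible* if all marginals match and all nonterminals meet their conditions. A **separator** is a gadget with two terminals $X,X'$ of the same type and rational *shares* $t,t'\ge0$ such that:

1. in every feasible distribution the terminals' gains sum to at most $t+t'$, and equality forces $XX'=0$;
2. some feasible distribution gives them the gains $t$ and $t'$.

**Lemma 4.** *If $\Gamma$ has a separator, then ∃CCE is NP-hard for $\Gamma$-games.*

*Proof.* We reduce from 3-colourability. Take bits $X_{v,k}$ for each vertex $v$ and $k\in\{1,2,3\}$. Put a separator between $X_{v,k}$ and $X_{v,k'}$ for $k\ne k'$, and between $X_{u,k}$ and $X_{v,k}$ for each edge $uv$. The quota of each terminal is the sum of its shares.

In a consistent CCE the terminals' total gain is at least the sum of all shares, so every separator attains equality. The three bits of a vertex are then disjoint events of probability $1/3$, and exactly one of them holds. Every joint strategy in the support gives a proper colouring.

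Conversely, permute the colours of a proper colouring at random and set the bits accordingly. The terminals of each separator are disjoint with marginals $1/3$, which determines their joint distribution. Extend to each separator, conditionally independently, using property 2. All conditions are met. □

**Lemma 5.** *If $\Gamma$ has no opposed link and is not supermodular, then it has a separator.*

*Proof.* Suppose first that we can orient each unordered pair so that all links are positive. Define
$$h(a)=\sum_A\sum_{p'}\big(A(\mathbf e_a,p')+A(p',\mathbf e_a)\big),$$
summing over the oriented pairs $p'$. Every oriented pair $(a,b)$ has $h(a)\ge h(b)$, with equality only if it lies on no link. Ordering the colours by $h$ then makes $\Gamma$ supermodular, a contradiction.

So the signed graph of links has a negative cycle, possibly a loop. Write it as $p_0,p_1,\dots,p_k=p_0$ with $p_0$ visible, oriented so that only the last link is negative. Build a path with a bit for each visible $p_i$ and a monitor for each hidden one. Its two ends are the terminals.

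Give each bit, as quota or share, the sum of the largest gains that its edges can provide. If all quotas and shares are met, each edge between bits has extreme covariance, because one of its coefficients is nonzero. Together with the monitors, this forces consecutive bits to be equal, except that the last two are disjoint. Conversely, that pattern meets all quotas, shares and monitor conditions. □

A **supply** for a visible pair $p$ is a gadget made of hubs and one terminal of type $p$, in which the largest feasible gain of the terminal is positive. Gains are linear in the distribution once the marginals match, so this largest gain is attained and rational. Scaling the weights makes it any positive rational.

**Lemma 6.** *If a pair on an opposed link has a supply, then $\Gamma$ has a separator.*

*Proof.* Let $p$ be that pair and $p'$ the other end. Orient $p'$ so that the coefficients are $\xi<0$ at $p$ and $\zeta>0$ at $p'$. Take a path of bits $X_0,\dots,X_4$ of types $p,p',p,p',p$, with edge weights $1,1,2,1$ and covariances $c_1,\dots,c_4$. Give the inner bits the conditions
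$$\zeta(c_1+c_2)\ge4\zeta/9,\qquad\xi(c_2+2c_3)\ge0,\qquad\zeta(2c_3+c_4)\ge0.$$
In turn they force $c_1=c_2=2/9$, then $c_3=-1/9$, then $c_4=2/9$. So they hold exactly when $X_0=X_1=X_2$, $X_2X_3=0$ and $X_3=X_4$.

Each terminal gains $2\xi/9$ from the path. Attach to each a supply whose largest gain is $-2\xi/9$, and take both shares to be $0$. □

The following lemma completes the proof of Theorem 5.

**Lemma 7.** *If $\Gamma$ has an opposed link and no pair on such a link has a supply, then $\Gamma$ is zero-sum.*

*Proof.* We use two facts.

*(i) Any two nonzero linear functionals on $H$ are both nonzero on some pair.* View them as nonconstant functions $f,g$ on $M$, and take $f(a)\ne f(b)$. If $g(a)=g(b)$, take $c$ with $g(c)\ne g(a)$. Then $(a,c)$ or $(b,c)$ works.

*(ii) On a simple graph of bits and hubs, the matrices $T_e=\mu_{ij}-x_i\otimes x_j$ can be prescribed freely*, provided they are small and have zero row and column sums. Indeed, multiply the product of the targets by
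$$1+\sum_{e=ij}\frac{T_e(s_i,s_j)}{x_i(s_i)x_j(s_j)}.$$

Let $\Omega$ be the set of pairs on opposed links. Take $p\in\Omega$ and $(A,B)\in\Gamma$, and join a terminal of type $p$ to one hub. For $T_e=p\otimes u$ with small $u\in H$, their gains are $A(p,u)$ and $B(u,p)$. As this is not a supply, $A(p,u)>0$ implies $B(u,p)<0$. Hence, on $H$,
$$A(p,\cdot)\ne0\ \Longrightarrow\ B(\cdot,p)\text{ is a negative multiple of }A(p,\cdot).\tag{5}$$
Fix one such nonzero $A(p,\cdot)$. By (5), all pairs on which it is nonzero belong to $\Omega$. So by (i), every nonzero functional on $H$ is nonzero on some pair in $\Omega$.

Suppose $p\in\Omega$ has $A(p,\cdot)=0$ and $B(\cdot,p)\ne0$. Choose $p'\in\Omega$ with $B(p',p)\ne0$. Applying (5) to $p'$ and $(B,A)$ gives $A(p,p')\ne0$, a contradiction. Thus every link at a pair in $\Omega$ is opposed. A pair that lies on any link is linked to some pair in $\Omega$, and so belongs to $\Omega$. Therefore all links are opposed, and (5) holds for all pairs.

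Fix $(A,B)\in\Gamma$. If $A$ vanishes on $H\times H$, then so does $B$. Otherwise consider the ratio $-B(p',p)/A(p,p')$ wherever it is defined. By (5) it depends only on $p$, and by symmetry only on $p'$. By (i), any two relevant pairs $p$ share a relevant $p'$. So the ratio is a constant $\lambda>0$, and $B(v,u)=-\lambda A(u,v)$ on $H\times H$.

By (i), choose $p$ with $A(p,\cdot)\ne0$ and $A(\cdot,p)\ne0$; then $p\in\Omega$. Arrange a terminal of type $p$ and two hubs in a cyclically oriented triangle, with $A$ at the tail of each edge and $B$ at its head. By (ii), the tails can gain $y,\lambda y,\lambda^2y$, starting at the terminal, for any small $y$ of either sign. Both hubs then gain $0$, and the terminal gains $(1-\lambda^3)y$. Since there is no supply, $\lambda=1$. □
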